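# One Slogan or Many? The Price of State-Independent Framing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framing model of Dütting et al. (2025), a sender picks one framing before seeing the state. The framing sets the receiver's prior, and Bayesian signals then refine it. We ask how much the sender loses by not tailoring the framing to each message. We give tight answers when the inducible priors form a *density-ratio class*, meaning that framing can reweight each state separately by a factor of at most $K$. A sender who only wants the receiver to act in a fixed goal set loses nothing. With at least four states, this property characterizes density-ratio classes. The worst-case loss is exactly $1/e$ for state-independent utilities, taken over all $K$. For general utilities it is exactly $(\sqrt K-1)/(\sqrt K+1)$. The last guarantee comes from a linear program, and improving on it is NP-hard for every $K$ and at every level of the optimal value. This determines the approximability of exactly obedient framing–signaling optimization over these classes, a problem whose complexity was left open.

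## 1 Introduction

In Bayesian persuasion, a message matters only through its correlation with the state (Kamenica and Gentzkow, 2011). People also respond to how a message is worded (Tversky and Kahneman, 1981). Dütting et al. (2025) combine the two effects. Their sender chooses a *framing*, which selects the receiver's prior from a set $B$, together with a signaling scheme. In their running example, a clothing brand writes one slogan for a product line and varies its discounts across products.

A central assumption of that model is that the framing does not depend on the state. One reason its authors give is that a state-dependent framing would act as just another signal. It does act as a signal, but it also keeps its effect on the prior, and the combination can be worth a great deal.

To see this, suppose a brand sells two jackets. Each is equally likely to be the better deal. A consumer wants the better deal, and the brand wants to sell the other jacket. Under a single slogan, however powerful, the brand succeeds with probability at most $1/2$. Now suppose a slogan can multiply the consumer's prior odds by four. The brand advertises the worse deal 80% of the time, with a slogan favoring whichever jacket is advertised. The consumer knows the 80% figure and applies Bayes' rule. Slogan and evidence cancel, so he is willing to follow the advertisement, and the brand succeeds with probability $0.8$.

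Language models make it cheap to word every message separately. We therefore ask: *how much does a sender lose by using one framing for all her messages?*

### 1.1 Summary of Our Contributions

**Model and Problem Formulation.** Section 2 lets each message carry its own framing. Write $T$ for the sender's value with such *tailored* framing and $V$ for her value with a single framing. Utilities lie in $[0,1]$. A *goal* sender earns $1$ on a fixed set of actions and $0$ elsewhere. Define

$$\phi_K(t)=\frac{t}{t+K(1-t)},\qquad \Gamma_K=\frac{\sqrt K-1}{\sqrt K+1}.$$

**Structural Results.** Every entry of the following table is tight in the worst case.

| Belief space | Sender's utility | Guarantee | Worst-case $T-V$ |
|---|---|---|---|
| Density-ratio class, any strength | goal | $V=T$ | $0$ |
| Density-ratio class, any strength | state-independent | $T\le V(1+\ln\frac1V)$ | $1/e$ |
| Density-ratio class, strength $K$ | arbitrary | $V\ge\phi_K(T)$ | $\Gamma_K$ |
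| Convex, with all odds within a factor $K$ of one member's | goal or arbitrary | $V\ge T/K$ | $1-1/K$ |

With at least four states, the first row holds for no other compact convex belief space (Theorem 1). The loss in the third row persists even if the sender may use a number of framings proportional to the number of states (Theorem 3).

**Computational Results.** The tailored problem is a linear program. Averaging its framings gives a single-framing policy worth at least $\phi_K(V)$. Unless P = NP, no polynomial-time algorithm improves this curve by a constant at any point (Theorem 5). This holds even if the algorithm may use any full-support prior while its benchmark is limited to strength $K$.

### 1.2 Related Work

**Framing and algorithmic information design.** For a fixed receiver prior, optimal signaling is a linear program (Dughmi and Xu, 2016). We repeatedly use the reweighting between priors that underlies Alonso and Câmara (2016). Dütting et al. (2025) prove hardness when the signaling scheme is fixed. For joint optimization with general utilities, they give algorithms that relax obedience by $\varepsilon$ and leave the exact problem open. All our policies are exactly obedient.

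**Message-dependent influence.** Feng and Tang (2025) let a sender assign a bias to each signal under an aggregate calibration budget, and they also obtain a linear program. Ozbek (2026) studies management of the receiver's tastes with two states and two actions. He observes that managing after the signal weakly dominates managing before it. In Schwartzstein and Sunderam (2021), the sender supplies an interpretation of the evidence. Our concern is the exact loss from tying all messages to one prior.

**Sets of priors.** Density-ratio classes are due to DeRobertis and Hartigan (1981), and Wasserman (1992) characterizes them by invariance properties. Seidenfeld and Wasserman (1993) single them out, among symmetric neighborhoods of the uniform measure, as immune to *dilation*. Dilation is the widening of probability bounds after every possible observation. Theorem 1 is a relative of that result, stated for persuasion with noisy signals on a finite state space. Beauchêne, Li and Li (2019) exploit dilation to persuade an ambiguity-averse receiver.

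## 2 Model: Information Design with Tailored Framing

**Bayesian Persuasion and Framing.** An instance consists of finite sets $\Omega$ of states and $\mathcal A$ of actions, a full-support prior $\mu_0$, and utilities $u,v:\mathcal A\times\Omega\to[0,1]$ for the sender (she) and the receiver (he). Every action is *strictly inducible*: it is the unique best response to some belief. Ties are broken in the sender's favor.

We identify a framing with the prior it induces. The set $B\subseteq\Delta(\Omega)$ of inducible priors is nonempty and contains only full-support beliefs, so Bayes' rule always applies.

Products, quotients and inequalities of vectors in $\mathbb R^\Omega$ are coordinatewise, and $e_\omega$ is a unit vector. The unnormalized beliefs at which action $a$ is optimal form the convex cone

$$\mathcal C_a=\Big\{x\ge0:\ \sum_\omega x(\omega)\,[v(a,\omega)-v(a',\omega)]\ge0\ \text{ for all }a'\Big\}.$$

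**Sender–Receiver Interactions.** A message consists of a framing and a signal. The receiver adopts the prior induced by the framing. He then updates on the whole message, including whatever the choice of framing reveals about the state.

**Definition 1 (Tailored policy).** A policy consists of a finite message set $\mathcal S$ and, for each $s\in\mathcal S$, a likelihood vector $\pi_s\ge0$, a belief $\mu_s\in B$ and an action $a_s$. These satisfy $\sum_s\pi_s=1$ and *obedience*: $\mu_s\pi_s\in\mathcal C_{a_s}$. The policy's utility is

$$\sum_{\omega}\mu_0(\omega)\sum_s\pi_s(\omega)\,u(a_s,\omega).$$

Let $V_r$ be the supremum of this utility over policies with at most $r$ distinct beliefs. Put $V=V_1$ and $T=\sup_r V_r$.

Messages with the same belief and action can be merged. Hence $V=\sup_{\mu\in B}U^*(\mu)$, where $U^*(\mu)$ is the value of the best obedient recommendation scheme at receiver prior $\mu$. This is the joint optimization problem of Dütting et al. The supremum is attained when $B$ is compact.

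We sometimes specify only a *partial* scheme, with $\sum_s\pi_s\le1$. It is completed by revealing the state with the remaining probability, under a framing already in use. This can only add utility.

**Definition 2 (Density-ratio class).** For vectors $0<l\le h$, let

$$\mathcal D(l,h)=\{y/\|y\|_1:\ l\le y\le h\}.$$

Its *strength* is $K=\max_\omega h(\omega)/l(\omega)$. We write $B_K(\nu)=\mathcal D(\nu,K\nu)$.

Thus $B_K(\nu)$ is the polytope of beliefs whose odds between any two states are within a factor $K$ of the odds under $\nu$.

**Observation 1.** *If $B=\mathcal D(l,h)$, then $T$ is the value of the linear program*

$$\max_{\pi,x\ge0}\ \sum_{\omega,a}\mu_0(\omega)\pi_a(\omega)u(a,\omega)\quad\text{s.t.}\quad \sum_a\pi_a=1,\quad l\pi_a\le x_a\le h\pi_a,\quad x_a\in\mathcal C_a\ \ \forall a. \tag{1}$$

*Moreover, $\min(|\Omega|,|\mathcal A|)$ framings suffice to attain $T$.*

*Proof.* Given a policy, pick $y_s\in[l,h]$ proportional to $\mu_s$. Summing $\pi_s$ and $y_s\pi_s$ over the messages with $a_s=a$ gives a feasible point of equal value. Conversely, given a feasible point, attach to recommendation $a$ the belief proportional to $x_a/\pi_a$, using $l(\omega)$ wherever $\pi_a(\omega)=0$.

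This uses at most $|\mathcal A|$ framings. Now take an optimal solution and optimize over rescalings $(\lambda_a\pi_a,\lambda_ax_a)$ with $\lambda\ge0$ and $\sum_a\lambda_a\pi_a=1$. A basic optimum has at most $|\Omega|$ positive multipliers. ∎

Program (1) has the form of a McCormick (1976) relaxation of the bilinear joint problem.

## 3 When a Single Framing Suffices

Tailoring helps some sender as soon as framing has any effect. Proofs omitted from this section are in Appendix A.

**Proposition 1.** *If $|B|\ge2$, then $T>V$ in some instance with two actions.*

We therefore turn to *goal instances*, in which $u(a,\omega)=\mathbf 1[a\in G]$ for some $G\subseteq\mathcal A$. The prosecutor who wants a conviction is an example. For distinct states $i,j$, let $K_{ij}=\max_{\mu\in B}\mu(i)/\mu(j)$.

**Theorem 1 (Characterization).** *Let $|\Omega|\ge4$ and let $B$ be compact and convex. The following are equivalent.*

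- *(a) $V=T$ in every goal instance.*
- *(b) $V=T$ in every goal instance with two actions.*
- *(c) For each nonempty $E\subsetneq\Omega$, some $\mu_E\in B$ satisfies $\mu_E(i)/\mu_E(j)=K_{ij}$ for all $i\in E$ and $j\notin E$.*
- *(d) $B$ is a density-ratio class.*

*The implication (d) ⇒ (a) holds for any number of states.*

*Proof.* Clearly (a) implies (b).

**(b) ⇒ (c).** Fix $E$. For $i\in E$ and $j\notin E$, put $f_{ij}=e_i-K_{ij}e_j$, and let $f=\sum_{i,j} f_{ij}$. Then $f$ is positive on $E$ and negative elsewhere. Let $v(1,\cdot)-v(0,\cdot)$ be a positive multiple of $f$, and let the goal be action $1$.

The vectors $\pi_{ij}=f_{ij}/f$ are nonnegative and sum to $1$. Attach to message $(i,j)$ a belief $\mu$ attaining $K_{ij}$. Then $\langle\mu\pi_{ij},f\rangle=\langle\mu,f_{ij}\rangle=0$, so action $1$ is obedient after every message. Thus $T=1$.

By (b), $V=1$, so some $\mu_E\in B$ has $\langle\mu_E,f\rangle\ge0$. Every term $\langle\mu_E,f_{ij}\rangle$ is nonpositive by the definition of $K_{ij}$. Hence every term is zero, which is (c).

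**(c) ⇒ (d).** Put $k_{ij}=\ln K_{ij}$. Applying (c) to $E=\{i,i'\}$ shows that $D_{ii'}=k_{ij}-k_{i'j}$ does not depend on $j\notin\{i,i'\}$. The array $D$ is antisymmetric. Any three states omit a fourth, so $D_{ii'}+D_{i'i''}=D_{ii''}$. Therefore $D_{ii'}=\ln h(i)-\ln h(i')$ for some positive vector $h$.

It follows that $K_{ij}/h(i)$ does not depend on $i\ne j$. So $K_{ij}=h(i)/l(j)$ for some positive vector $l$. The inequality $K_{ij'}\le K_{ij}K_{jj'}$, for distinct $i,j,j'$, gives $l\le h$.

Every $\mu\in B$ satisfies $\max_i\mu(i)/h(i)\le\min_j\mu(j)/l(j)$. Dividing $\mu$ by a number between these two values puts it in $[l,h]$. Hence $B\subseteq\mathcal D(l,h)$.

Suppose $\mu^*\in\mathcal D(l,h)\setminus B$. Separation gives a vector $f$ with $\langle f,\mu^*\rangle>0>\langle f,\mu\rangle$ for all $\mu\in B$. The set $E=\{f>0\}$ is nonempty and proper. Over $[l,h]$, the function $\langle f,\cdot\rangle$ is maximized by the vector equal to $h$ on $E$ and to $l$ elsewhere. That vector is proportional to $\mu_E\in B$, so the maximum is negative. This contradicts $\langle f,\mu^*\rangle>0$.

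**(d) ⇒ (a).** Let $(\pi,x)$ solve (1). Put $X=\sum_{a\in G}x_a\le h$ and $y=\max(l,X)\in[l,h]$. Under the single belief proportional to $y$, the partial scheme $(x_a/y)_{a\in G}$ is obedient. State by state, it reaches the goal with probability

$$X/y=\min(1,X/l)\ge\sum_{a\in G}\pi_a. \qquad ∎$$

Outside density-ratio classes, a goal sender with one framing can lose essentially the whole benefit of framing.

**Proposition 2.** *If $\nu\in B\subseteq B_K(\nu)$, then $T\le K\,U^*(\nu)\le KV$. For every $K>1$ and $\varepsilon>0$, there are a two-action goal instance and a convex $B$ with $\mu_0\in B\subseteq B_K(\mu_0)$ such that $T=1$ and $V\le1/K+\varepsilon$.*

## 4 The Price of a Single Framing

Throughout this section, $B$ is a density-ratio class.

### 4.1 General Sender Utilities

The map $\phi_K$ divides the odds $t/(1-t)$ by $K$. It is increasing and convex on $[0,1]$. The difference $t-\phi_K(t)$ is largest at $t=\sqrt K/(\sqrt K+1)$, where it equals $\Gamma_K$. This constant equals $\tanh(\frac14\ln K)$ and is familiar as the contraction coefficient of Birkhoff (1957).

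**Theorem 2 (Exact price).**

1. *If $B=\mathcal D(l,h)$ has strength $K$, then $V\ge\phi_K(T)\ge T-\Gamma_K$. Given $l$ and $h$, a single-framing policy with utility at least $\phi_K(T)$ can be computed in polynomial time.*
2. *For every $K\ge1$ and all integers $0<k<n$, some zero-sum instance with $B=B_K(\mu_0)$ has $V=\phi_K(T)=k/n$.*

*Proof.* **Part 1.** Let $(\pi,x)$ solve (1). Average the framings state by state, by setting

$$y=\sum_ax_a\in[l,h],\qquad \hat\pi_a=x_a/y.$$

Under the belief proportional to $y$, the scheme $\hat\pi$ is obedient, because $y\hat\pi_a=x_a\in\mathcal C_a$.

Fix a state and suppress it from the notation. The tailored policy earns $g=\sum_a\pi_au(a)$ there. The averaged policy earns $P/(P+Q)$, where

$$P=\sum_ax_au(a)\ge lg,\qquad Q=\sum_ax_a(1-u(a))\le Kl(1-g).$$

So it earns at least $\phi_K(g)$. Jensen's inequality over the state gives total utility at least $\phi_K(T)$.

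**Part 2.** Let $\mu_0$ be uniform on $n$ states. The actions are the $k$-element sets $F\subseteq\Omega$, with $u(F,\omega)=\mathbf 1[\omega\in F]$ and $v=1-u$. Action $F$ is uniquely optimal at the uniform belief on its complement.

Let $\pi_F(\omega)$ be proportional to $K$ if $\omega\in F$ and to $1$ otherwise. The normalizing constant is the same in every state. Attach to $F$ the belief with weight $1$ on $F$ and $K$ elsewhere. Every posterior is uniform, so the policy is obedient. Hence $T\ge Kk/(Kk+n-k)$, that is, $\phi_K(T)\ge k/n$.

Now take any single full-support belief $\mu$ and any obedient scheme. Put $x_F=\mu\pi_F$ and $t_F=\max_{i\in F}x_F(i)$. The receiver does not gain by swapping an element of $F$ for one outside it, so $x_F(j)\ge t_F$ for all $j\notin F$. If all $t_F$ vanish, the sender earns $0$. Otherwise her utility in state $i$ is

$$\frac{\sum_{F\ni i}x_F(i)}{\sum_{F\ni i}x_F(i)+\sum_{F\not\ni i}x_F(i)}\le\frac{\sum_{F\ni i}t_F}{\sum_Ft_F}.$$

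The right side averages to $k/n$ over $i$. Together with Part 1, this gives $k/n\ge V\ge\phi_K(T)\ge k/n$. ∎

Scaling $u$ by $\lambda\in[0,1]$ scales both values. So the closure of the set of pairs $(T,V)$ arising at strength $K$ is exactly $\{0\le T\le 1,\ \phi_K(T)\le V\le T\}$. The jacket example is the case $n=2$, $k=1$, $K=4$.

The price is small when there are few actions and no state is likely.

**Proposition 3.** *With $m$ actions and strength $K$, we have $T-V\le\Gamma_K\,m(m-1)\max_\omega\mu_0(\omega)$.*

*Proof.* Parametrize (1) by $\pi_a=\alpha_a+\beta_a$ and $x_a=l\alpha_a+h\beta_a$, with $\alpha,\beta\ge0$. Besides nonnegativity there are $|\Omega|+m(m-1)$ constraints, so a basic optimum has at most that many positive variables. Each state needs at least one. Hence the recommendation is deterministic in all but $m(m-1)$ states. Averaging loses nothing where the recommendation is deterministic, and at most $\Gamma_K$ in each other state. ∎

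By Observation 1, $|\Omega|$ framings remove the loss entirely. In the worst case, a small constant fraction of that number is hardly better than one.

**Theorem 3 (Few framings do not help).** *For all $K>1$ and $\varepsilon>0$, there are $\alpha>0$ and instances with $B=B_K(\mu_0)$ and arbitrarily many states such that $T-V_r\ge\Gamma_K-\varepsilon$ whenever $r\le\alpha|\Omega|$.*

*Proof Sketch.* We use $N$ recommendations whose ideal framings are pairwise independent, and we cap how much each can be used. A framing shared by many recommendations is then nearly uncorrelated with most of them. The gain over the curve is $O(K^2\sqrt{r/N})$. The full proof is in Appendix B.2.

### 4.2 State-Independent Sender Utilities

The price $\Gamma_K$ tends to $1$ as framing grows stronger. If the sender cares only about the action, the price stays bounded away from $1$.

**Theorem 4 (State-independent utilities).** *Suppose $u(a,\omega)=u(a)$. For every density-ratio class,*

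$$T\le V\big(1+\ln(1/V)\big),\qquad\text{and hence}\qquad T-V\le1/e,$$

*where the first bound is read as $0$ when $V=0$. Conversely, for all $\beta\in(0,1)$ and $\varepsilon>0$, there are $K$ and such an instance with $B=B_K(\mu_0)$ in which $V\le\beta+\varepsilon$ and $T\ge\beta(1+\ln(1/\beta))-\varepsilon$.*

*Proof.* Let $q(\theta)$ be the probability that an optimal tailored policy induces an action in $G_\theta=\{a:u(a)\ge\theta\}$. By Theorem 1, some single-framing policy reaches $G_\theta$ with probability at least $q(\theta)$. Hence $V\ge\theta q(\theta)$, and

$$T=\int_0^1q(\theta)\,d\theta\le\int_0^1\min(1,V/\theta)\,d\theta=V\big(1+\ln(1/V)\big).$$

Also $V\ln(1/V)\le1/e$. The converse is proved in Appendix B.3, using the equal-revenue distribution from pricing. ∎

## 5 Computing the Best Single Framing

Since $T\ge V$, Theorem 2 yields an exactly obedient joint strategy with utility at least $\phi_K(V)$. This guarantee cannot be improved efficiently.

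**Theorem 5 (Matching hardness).** *Fix rationals $K>1$, $c\in(0,1)$ and $\varepsilon>0$. Given an instance $(\mu_0,u,v)$, it is NP-hard to distinguish the following cases.*

- *Yes: $U^*(\mu)\ge c-\varepsilon$ for some $\mu\in B_K(\mu_0)$.*
- *No: $U^*(\mu)\le\phi_K(c)+\varepsilon$ for every full-support $\mu$.*

*Proof Sketch.* We reduce from Label Cover. A recommendation proposes labels for some vertices. A state contains a vertex and a random set of labels for it, of density $c$. The recommendation needs low prior weight where its label is in the set and high weight elsewhere. A satisfying labeling makes all these needs compatible. If every labeling is poor, the needs average out, and the sender suffers the full loss of Theorem 2. The full proof is in Appendix B.4.

**Corollary 1.** *Assume P ≠ NP, and fix a rational $K>1$. For joint optimization over $B_K(\mu_0)$, the best additive error achievable in polynomial time is exactly $\Gamma_K$, and the best multiplicative factor is exactly $K$. If $B$ is the set of all full-support beliefs, it is NP-hard to distinguish $V\ge1-\varepsilon$ from $V\le\varepsilon$, for every fixed $\varepsilon\in(0,\frac12)$.*

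*Proof.* The guarantees follow from $\phi_K(V)\ge\max(V-\Gamma_K,\ V/K)$. For the three lower bounds, apply Theorem 5 with a small enough error and, respectively, with $c$ near $\sqrt K/(\sqrt K+1)$; with $c$ near $0$; and with $c$ near $1$ and $K$ large. ∎

In particular, the joint problem of Dütting et al. is NP-hard, even when framing can move odds by only one percent. For unconstrained beliefs they obtain a $(1-1/|\Omega|)$-approximation under $\varepsilon$-obedience. With exact obedience and full-support priors, no constant factor is achievable unless P = NP.

## 6 Discussion

Requiring one framing for all messages is a substantive restriction. It is free for a goal sender who can emphasize states separately, and otherwise its cost follows the curves above. The curve $\phi_K$ describes both the loss from using one framing and the loss from having to compute that framing efficiently.

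Our results are theoretical. They assume that a framing keeps its effect on the prior when the receiver knows how it correlates with the state. Dütting et al. caution that these two roles of a framing may conflict, and their belief-elicitation method could be used to test the assumption.

One quantitative question remains. The tight examples for Theorem 4 need very large $K$, and we do not know the exact price for state-independent utilities at a fixed strength.

## References

- R. Alonso and O. Câmara. Bayesian persuasion with heterogeneous priors. *J. Econ. Theory*, 2016.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- D. Beauchêne, J. Li and M. Li. Ambiguous persuasion. *J. Econ. Theory*, 2019.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- L. DeRobertis and J. Hartigan. Bayesian inference using intervals of measures. *Ann. Statist.*, 1981.
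- S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.
- P. Dütting, S. Hossain, T. Lin, R. Paes Leme, S. S. Ravindranath, H. Xu and S. Zuo. Information design with large language models. arXiv:2509.25565, 2025.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- Y. Feng and W. Tang. Persuasive calibration. arXiv:2504.03211, 2025.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.*, 2011.
- G. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Programming*, 1976.
- K. Ozbek. Bayesian persuasion under bias management. arXiv:2602.10821, 2026.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- J. Schwartzstein and A. Sunderam. Using models to persuade. *Amer. Econ. Rev.*, 2021.
- T. Seidenfeld and L. Wasserman. Dilation for sets of probabilities. *Ann. Statist.*, 1993.
- A. Tversky and D. Kahneman. The framing of decisions and the psychology of choice. *Science*, 1981.
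- L. Wasserman. Invariance properties of density ratio priors. *Ann. Statist.*, 1992.

## A Omitted Proofs in Section 3

### A.1 Proof of Proposition 1

There are beliefs $\mu^+,\mu^-\in B$ and states $i,j$ with $\mu^\pm(i)/\mu^\pm(j)=\theta\rho^{\pm1}$, for some $\theta>0$ and $\rho>1$. Let $v(1,\cdot)-v(0,\cdot)$ be a positive multiple of $e_i-\theta e_j$. For small $\lambda>0$, set $u(0,i)=\lambda/\mu_0(i)$ and $u(1,j)=\lambda/\mu_0(j)$, and let $u=0$ elsewhere. A recommendation scheme earns $\lambda(1+\pi_1(j)-\pi_1(i))$.

Under a single belief $\mu$, obedience says

$$\mu(i)\pi_1(i)\ge\theta\mu(j)\pi_1(j),\qquad \mu(i)\pi_0(i)\le\theta\mu(j)\pi_0(j).$$

If $\mu(i)\le\theta\mu(j)$, the first inequality gives $\pi_1(i)\ge\pi_1(j)$. Otherwise the second does. Hence $V\le\lambda$.

With tailoring, set $\pi_1(j)=\pi_0(i)=\rho/(1+\rho)$. Attach $\mu^+$ to recommendation $1$ and $\mu^-$ to recommendation $0$. Both leave the receiver indifferent, so $T\ge2\lambda\rho/(1+\rho)>\lambda$. ∎

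### A.2 Proof of Proposition 2

Given a policy, write $\mu_s\propto\nu w_s$ with $1\le w_s\le K$. Under the single belief $\nu$, the partial scheme $(w_s\pi_s/K)_s$ is obedient. It earns at least a $1/K$ fraction of the original utility.

For tightness, take states $g_i,b_i$ for $i\in[N]$, with $\mu_0(g_i)=\gamma/N$ and $\mu_0(b_i)=(1-\gamma)/N$. The goal is action $1$. Choose $v$ so that $\mu_0\,[v(1,\cdot)-v(0,\cdot)]$ equals some $\lambda>0$ at each $g_i$ and $-K\lambda$ at each $b_i$. Let $B$ be the convex set of beliefs proportional to $\mu_0w$, where

$$w(b_i)=1,\qquad w(g_i)\ge1,\qquad \sum_i(w(g_i)-1)\le K-1.$$

Revealing $i$ and using the framing with $w(g_i)=K$ gives $T=1$. With one framing, obedience forces $K\sum_i\pi_1(b_i)\le N+K-1$. Hence $V\le\gamma+1/K+1/N$. Take $\gamma$ small and $N$ large. ∎

## B Omitted Proofs in Sections 4 and 5

### B.1 Two Tools

The first tool builds a receiver who takes certain actions only near prescribed posteriors.

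**Lemma 1.** *Let $\gamma\in(0,1]$, and let $(M_a)_{a\in\mathcal A_0}$ be finitely many pairwise non-proportional positive vectors. There are an action set $\mathcal A\supseteq\mathcal A_0$ and a utility $v$ with values in $[0,1]$ such that all actions are strictly inducible and, for each $a\in\mathcal A_0$:*

1. *$\mu_0M_a\in\mathcal C_a$;*
2. *if $\mu_0z\in\mathcal C_a$, then $tM_a\le z\le(1+\gamma)tM_a$ for some $t\ge0$.*

*For rational data, the construction takes polynomial time.*

*Proof.* Let $p_a$ be the belief proportional to $\mu_0M_a$, and let $\eta=\frac\gamma3\min_{a,\omega}p_a(\omega)$. Identify $a$ with $p_a$. Let $\mathcal A\subseteq\Delta(\Omega)$ be the set of all points $p_a$ and $p_a+\eta(e_\omega-e_{\omega'})$.

Use the quadratic scoring rule $v(p,\omega)=1-\frac12\|p-e_\omega\|_2^2$. At belief $q$, the receiver picks a point of $\mathcal A$ nearest to $q$. So each action $p$ is uniquely optimal at $q=p$. This gives strict inducibility and item 1.

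Suppose $p_a$ is nearest to $q$. Comparing it with $p_a+\eta(e_\omega-e_{\omega'})$ gives $(q-p_a)(\omega)-(q-p_a)(\omega')\le\eta$ for all $\omega,\omega'$. The entries of $q-p_a$ sum to zero, so $|q-p_a|\le\eta\le\frac\gamma3p_a$. Item 2 follows because $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. ∎

In each application, the sender earns $0$ from actions outside $\mathcal A_0$. If a message $s$ recommends $a\in\mathcal A_0$ under a belief proportional to $\mu_0w$, item 2 gives a number $t_s\ge0$ with

$$t_sM_a\le w\pi_s\le(1+\gamma)\,t_sM_a. \tag{2}$$

The second tool is an inequality. For $0\le z\le Z$ and $c\in(0,1)$,

$$z\le\phi_K(c)\,\big(z+K(Z-z)\big)+K\,|z-cZ|. \tag{3}$$

It follows from the identity $Dz=c\,(z+K(Z-z))+K(z-cZ)$, where $D=c+K(1-c)\ge1$.

### B.2 Proof of Theorem 3

**Construction.** Fix a small $\gamma>0$. Choose a prime $p$ and $c=k/p\in(0,1)$ with $c-\phi_K(c)\ge\Gamma_K-\gamma$. Let $\mathcal A_0$ consist of $N=(p^d-1)/(p-1)$ pairwise linearly independent linear forms on $\mathbb F_p^d$. Put $\xi_a(\omega)=\mathbf 1[a(\omega)\in\{0,\dots,k-1\}]$. For uniform $\omega$, these bits are pairwise independent with mean $c$.

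The states are the points of $\mathbb F_p^d$, which share mass $1-\gamma$ equally, and extra states $\star_a$ for $a\in\mathcal A_0$, which share mass $\gamma$ equally. Thus $|\Omega|=pN+1$. Define

$$M_a=\xi_a+K(1-\xi_a)\ \text{ on }\mathbb F_p^d,\qquad M_a(\star_a)=\tfrac{N+1}2,\qquad M_a(\star_b)=\tfrac12\ \ (b\ne a).$$

Apply Lemma 1. Let $u(a,\cdot)=\xi_a$ on $\mathbb F_p^d$, and let $u=0$ on the extra states.

**Tailored framing.** In (1), take $x_a=\mu_0M_a/N$. Let $\pi_a=1/N$ on $\mathbb F_p^d$ and $\pi_a=M_a/N$ on the extra states. This is feasible, so $T\ge(1-\gamma)c$.

**At most $r$ framings.** Write the beliefs as proportional to $\mu_0w_j$, with $1\le w_j\le K$ and $j\in[r]$. Index the messages by pairs $(j,a)$, and take $t_{ja}$ from (2). Evaluating (2) at $\star_a$ gives $\sum_jt_{ja}\le2K/N$.

Fix $\omega\in\mathbb F_p^d$. Put $z_j=\sum_at_{ja}\xi_a(\omega)$ and $Z_j=\sum_at_{ja}$. The lower bound in (2) gives

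$$\sum_j\frac{z_j+K(Z_j-z_j)}{w_j(\omega)}\le1.$$

By the upper bound in (2) and by (3), the sender's utility at $\omega$ is at most

$$(1+\gamma)\sum_j\frac{z_j}{w_j(\omega)}\le(1+\gamma)\Big(\phi_K(c)+K\sum_j|z_j-cZ_j|\Big).$$

Pairwise independence and Cauchy–Schwarz give

$$\sum_j\mathbb E_\omega|z_j-cZ_j|\le\frac12\sum_j\Big(\sum_at_{ja}^2\Big)^{1/2}\le\frac12\Big(r\sum_{j,a}t_{ja}^2\Big)^{1/2}\le K\sqrt{r/N}.$$

Hence $V_r\le(1+\gamma)\big(\phi_K(c)+K^2\sqrt{r/N}\big)$. Choosing $\gamma$ and then $\alpha$ small proves the theorem, since $d$ is arbitrary. ∎

### B.3 Proof of the Converse in Theorem 4

**Construction.** Let $X\in[\beta,1]$ satisfy $\Pr[X\ge\theta]=\beta/\theta$ for $\theta\in[\beta,1]$. Its mean is $\beta(1+\ln(1/\beta))$. Rounding $X$ down to a fine grid gives values $0<u_1<\dots<u_L\le1$ and a random index $J$ with full support on $[L]$ such that

$$u_i\Pr[J\ge i]\le\beta\ \ \text{for all }i,\qquad \mathbb E[u_J]\ge\beta(1+\ln(1/\beta))-\varepsilon/2.$$

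Fix a small $\zeta\in(0,1)$ and put $N=\lceil L/\zeta\rceil$. For $i\in[L]$ and $0\le n\le N$, define

$$m_i(n)=\zeta^{-2\cdot3^{L+n-i}},\qquad K=L\,m_1(N)/\zeta.$$

There is a state $\star$ of mass $\zeta$. Otherwise the state is $(j,n)\in[L]\times[N]$, where $j$ is distributed as $J$ and $n$ is independent and uniform. Let $\mathcal A_0=[L]$, where action $i$ pays the sender $u_i$. Set

$$M_i(\star)=K/L,\qquad M_i(j,n)=\begin{cases}m_i(n)&\text{if } i\le j,\\ \zeta&\text{if } i>j.\end{cases}$$

These vectors agree at $\star$ and differ at $(L,1)$, so they are non-proportional. Apply Lemma 1 with $\gamma=1$.

**Tailored framing.** Take $x_i=\mu_0M_i$ and $\pi_i(\star)=1/L$. At $(j,n)$, let $\pi_i=M_i/K$ for $i\ne j$, and give action $j$ the remaining probability. At such a state, $\sum_iM_i/K\le\zeta$ and $M_j\ge1$. Hence $\pi_i\le M_i\le K\pi_i$ everywhere, and this is feasible in (1). It gives $T\ge(1-\zeta)^2\,\mathbb E[u_J]$.

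**One framing.** Let the belief be proportional to $\mu_0w$ with $1\le w\le K$, and take $t_i$ from (2). Evaluating (2) at $\star$ gives $t_i\le L$.

Call $i$ *active at $n$* if $t_im_i(n)\ge\zeta$. The active set grows with $n$. Call $n\in[N]$ *stable* if the active sets at $n-1$ and $n$ agree. At most $L$ values of $n$ are not stable.

Fix a stable $n$, and let $i^*$ be its least active index, if there is one. At state $(j,n)$, the bounds (2) give the following.

- If $i>j$, then $\pi_i\le2L\zeta$.
- If $i\le j$ is not active, then $\pi_i\le2\zeta$.
- If $i^*<i\le j$, put $m=m_{i^*}(n-1)\ge\zeta^{-2}$. Then $m_i(n)\le m$. Stability gives $w\ge t_{i^*}m^3\ge\zeta m^2$. Hence $\pi_i\le2L/(\zeta m)\le2L\zeta$.

So the sender earns at most $u_{i^*}\mathbf 1[j\ge i^*]+2L^2\zeta$ at $(j,n)$, where the first term is absent if no index is active. Since $i^*$ does not depend on $j$, the average over $j$ is at most $\beta+2L^2\zeta$.

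The state $\star$ and the unstable values of $n$ have total mass at most $2\zeta$. Thus $V\le\beta+2(L^2+1)\zeta$. Taking $\zeta$ small finishes the proof. ∎

### B.4 Proof of Theorem 5

A *Label Cover* instance has a simple biregular bipartite graph $(I,J,E)$, label sets $\Lambda$ for $I$ and $\Sigma$ for $J$, and a map $\rho_{ij}:\Lambda\to\Sigma$ for each edge. Labels $\tau_i$ and $\sigma_j$ satisfy edge $(i,j)$ if $\rho_{ij}(\tau_i)=\sigma_j$.

We use the following standard result (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\delta>0$ there are constant-size label sets for which it is NP-hard to distinguish instances where some labeling satisfies every edge from those where no labeling satisfies more than a $\delta$ fraction.*

Let $N=|I|$, and let $d$ be the degree of the vertices in $J$. We may assume $d\ge2$, since instances with $d=1$ are satisfiable. Our use of random label sets is in the spirit of Feige's partition systems.

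**Construction.** Fix a small rational $\gamma>0$. A state is a triple $(i',j,F)$ with $(i',j)\in E$ and $F\subseteq\Sigma$. Under $\mu_0$, the edge is uniform, and $F$ contains each label independently with probability $c$.

Let $\mathcal A_0$ consist of the pairs $a=(i,\tau)\in I\times\Lambda$. Among labels of $i$ with identical images on all edges at $i$, keep only one. Define

$$P_a(i',j,F)=\mathbf 1[\,i'=i,\ \rho_{ij}(\tau)\in F\,],\qquad Q_a(i',j,F)=\tfrac1d\,\mathbf 1[\,(i,j)\in E,\ \rho_{ij}(\tau)\notin F\,],$$

$$M_a=P_a+KQ_a+\gamma/N,\qquad u(a,\cdot)=P_a.$$

The vectors $M_a$ are non-proportional. Indeed, the entries with $F=\Sigma$ equal $\mathbf 1[i'=i]+\gamma/N$, which determines both the scale and $i$. The entries with $i'\ne i$ then determine every $\rho_{ij}(\tau)$. Apply Lemma 1. The resulting instance has polynomial size.

**Completeness.** Let $(\tau_i)$ and $(\sigma_j)$ satisfy every edge. Put $w=\sum_iM_{(i,\tau_i)}$. At state $(i',j,F)$, this equals $1+\gamma$ if $\sigma_j\in F$ and $K+\gamma$ otherwise. So the belief proportional to $\mu_0w$ lies in $B_K(\mu_0)$.

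By Lemma 1, the scheme $\pi_{(i,\tau_i)}=M_{(i,\tau_i)}/w$ is obedient. It earns at least $1/(1+\gamma)$ whenever $\sigma_j\in F$. Its utility is therefore at least $c/(1+\gamma)$.

**Soundness.** Suppose no labeling satisfies more than a $\delta$ fraction of the edges. Take any full-support belief $\mu=\mu_0w$ and any obedient recommendation scheme, with numbers $t_a$ from (2). If all $t_a$ vanish, the utility is $0$. Otherwise rescale $w$ and $t$ together so that $\sum_at_a=N$.

Put $P=\sum_at_aP_a$ and $Q=\sum_at_aQ_a$. By (2), $w\ge P+KQ+\gamma$. Since $P_aQ_a=0$, we have $P_aM_a\le(1+\gamma)P_a$. Hence the sender's utility in each state is at most $(1+\gamma)^2R$, where

$$R=\frac{P}{P+KQ+\gamma}.$$

*Step 1: truncation.* Call $i$ *heavy* if $\sum_\tau t_{(i,\tau)}>1/\gamma$. At most a $\gamma$ fraction of $I$ is heavy. By regularity, the states with a heavy first coordinate have mass at most $\gamma$.

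Set $t_{(i,\tau)}=0$ for all heavy $i$. At every other state, this leaves $P$ unchanged and does not increase $Q$. So $\mathbb E[R]$ decreases by at most $\gamma$. From now on, $t,P,Q,R$ denote the truncated quantities.

*Step 2: averaging over neighbors.* Define

$$z_j(\sigma)=\frac1d\sum_{i:(i,j)\in E}\ \sum_{\tau:\rho_{ij}(\tau)=\sigma}t_{(i,\tau)},\qquad z_j(F)=\sum_{\sigma\in F}z_j(\sigma),\qquad Z_j=z_j(\Sigma)\le\frac1\gamma.$$

Fix $j$ and $F$. Then $Q=Z_j-z_j(F)$ for every neighbor $i'$ of $j$, and the average of $P$ over these neighbors is $z_j(F)$. Since $R$ is concave in $P$, Jensen's inequality and (3) give

$$\mathbb E[R]\le\mathbb E_{j,F}\,\frac{z_j(F)}{z_j(F)+K(Z_j-z_j(F))+\gamma}\le\phi_K(c)+\frac K\gamma\,\mathbb E_{j,F}\big|z_j(F)-cZ_j\big|.$$

*Step 3: decoding.* Give each $j$ a label maximizing $z_j$. Give each $i$ a random label that equals $\tau$ with probability at least $\gamma t_{(i,\tau)}$; truncation makes this possible. The expected fraction of satisfied edges is at least $\gamma\,\mathbb E_j\max_\sigma z_j(\sigma)$. Therefore $\mathbb E_j\max_\sigma z_j(\sigma)\le\delta/\gamma$, and

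$$\mathbb E_{j,F}\big(z_j(F)-cZ_j\big)^2=c(1-c)\,\mathbb E_j\sum_\sigma z_j(\sigma)^2\le\mathbb E_j\Big[Z_j\max_\sigma z_j(\sigma)\Big]\le\frac\delta{\gamma^2}.$$

Combining the three steps,

$$U^*(\mu)\le(1+\gamma)^2\Big(\phi_K(c)+\gamma+\frac{K\sqrt\delta}{\gamma^2}\Big).$$

Take $\delta=\gamma^6/K^2$. For small enough $\gamma$, this bound is at most $\phi_K(c)+\varepsilon$, and the completeness bound is at least $c-\varepsilon$. ∎
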